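# Exact Limits of Transfer Learning Under High-Dimensional Network Convolutional Regression: A Capacity Formula for General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Network convolutional regression (NCR) lets the response of a node depend on its own features and on features aggregated over a network. Existing transfer learning theory for this model gives upper bounds, up to constants, for one-hop convolution on Erdős–Rényi graphs. We determine the exact first-order minimax error under Gaussian features, on deterministic networks that may be directed, weighted, multi-hop, multilayer, and different in every domain. If $s$ of $d$ features are active, the minimax error is the largest error whose *capacity*, a log-determinant of the network operators, equals $s\log(d/s)$. Apart from identifiability, the only network assumption is that no $s$ directions carry a fixed share of this capacity. Capacities add across domains, which describes dependence shift exactly. When coefficients drift and features are uncorrelated, we give matching bounds at every sparse parameter, attained without knowing which sources are informative. For Erdős–Rényi networks and $\ell_1$ contrasts of size $h$, the minimax error has a closed form and is attained by convex programming. For moderate $h$, with $n_0$ target nodes out of $n$, it is
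$$\frac{2s\log(d/s)}{n}+h\sqrt{2\log(d/s)\Big(\frac1{n_0}-\frac1n\Big)}.$$

## 1 Introduction

Transfer learning uses data from related source domains to improve estimation in a target domain where labels are scarce. For sparse regression with independent observations, Li et al. (2022) found the minimax rate under $\ell_1$-bounded contrasts, and Tian and Feng (2023) treated generalized linear models. Chakraborty and Maity (2026) study the cost of not knowing which sources are useful.

Many data sets are instead collected on networks. Wang et al. (2025) introduced the high-dimensional NCR model and identified a form of distribution shift peculiar to it, *dependence shift*, in which the network changes between domains. They proved upper bounds for a two-step lasso on Erdős–Rényi (ER) graphs, and proposed block models, multi-hop convolutions and multilayer networks as open directions. Ma and Leng (2026) study a related multi-hop model. Kasiviswanathan and Rudelson (2018) obtain restricted eigenvalue bounds for dependent rows under a stable rank condition.

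Three questions remain. (1) Which property of a network determines the best possible error? (2) How much is a source network worth when it differs from the target? (3) How much of this gain survives when the coefficients drift? Rates cannot settle these questions, since a few sources of comparable size typically change only the constant.

Exact constants are known for independent data. Under isotropic Gaussian design with $s\log(d/s)=o(n)$, the minimax error is asymptotic to $2s\log(d/s)/n$ (Su and Candès, 2016; Guo et al., 2024). Beyond this range it grows exponentially, as Verzelen (2012) showed with unspecified constants. Channel capacities govern support recovery (Jin et al., 2011; Jin and Rao, 2013) and the all-or-nothing transition for binary signals (Reeves et al., 2019). Closest to our formula, Chaabouni and Gamarnik (2026) give a sufficient condition of log-determinant type for recovering binary signals under heterogeneous noise. These results concern a single operator acting on the design. NCR has several operators acting on the same features, and in general no rotation of the nodes makes its observations independent.

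**Our contributions.** We prove four results.

1. *An oracle inequality with leading constant one* (Theorem 1). The estimator treats unselected features as noise that has passed through the network. The feature covariance is unknown, and no restricted eigenvalue condition on the convolved design is needed.
2. *A capacity formula for the minimax error* (Theorem 2). It covers any fixed number of hops, layers and domains. Corollary 1 evaluates it for stochastic block models (SBM).
3. *The attainable error at each parameter under drift* (Theorem 3). We identify which features can be learned, and show that adding a source never shrinks this set.
4. *The exact minimax constant for the ER model and parameter class of Wang et al.* (Theorem 4), attained in polynomial time.

Section 2 defines the model and Section 3 the estimators. Section 4 contains the general theory, and Section 5 specializes it to random graphs. Section 6 concludes. All proofs are in the Supplementary Material.

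## 2 Model and Notations

### 2.1 Basic Notations

We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ and $\|\cdot\|_F$ for operator and Frobenius norms, and $\preceq$ for the semidefinite order. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. A matrix $\theta\in\mathbb R^{d\times q}$ has rows $\theta_j\in\mathbb R^q$ and columns $\theta_{\cdot a}$. Its support is the set of nonzero rows, and $|\theta|_0$ is the size of the support. The matrix $\theta_B$ keeps the rows in $B$ and sets the others to zero. Throughout,
$$\lambda=\log(d/s),\qquad \kappa=s\lambda .$$
"With high probability" (w.h.p.) means with probability tending to one, uniformly over the parameters considered.

### 2.2 Network Convolutional Regression Model

Let $X\in\mathbb R^{n\times d}$ have independent $N(0,\Sigma)$ rows. Let $M_1,\dots,M_q$ be known, linearly independent matrices of a common size, with $n$ columns. We observe $X$ and
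$$y=Z\theta+\epsilon,\qquad Z\theta:=\sum_{a=1}^qM_aX\theta_{\cdot a},\tag{1}$$
where $\epsilon\sim N(0,I)$ is independent of $X$.

The model of Wang et al. has $(M_1,M_2)=(A^*,I)$, where $A^*$ is a normalized adjacency matrix. Multi-hop models use powers of $A^*$, and multilayer models use several adjacency matrices and their products. Unlabeled nodes are handled by deleting rows of the $M_a$, and a known noise covariance by whitening.

For $v\in\mathbb R^q$, $u\in\mathbb R^{d\times q}$ and a $q\times q$ matrix $Q\succeq0$, put
$$M(v)=\sum_av_aM_a,\qquad G(u)=u^\top\Sigma u,\qquad \Omega_Q=I+\sum_{a,b}Q_{ab}M_aM_b^\top .$$
Then $\epsilon+Zu\sim N(0,\Omega_{G(u)})$. Let $f_Q$ be the density of $N(0,\Omega_Q)$. We define the **capacity**
$$C(Q)=\tfrac12\log\det\Omega_Q,$$
and abbreviate
$$C[u]=C(G(u)),\qquad c(v)=C(vv^\top)=\tfrac12\log\det\{I+M(v)M(v)^\top\}.$$

The loss is $\ell(u)=\operatorname{tr}\{WG(u)\}$ for a nonzero $W\succeq0$. The choice $W=I$ gives $\|\Sigma^{1/2}u\|_F^2$. The choice $W_{ab}=\operatorname{tr}(S_a^\top S_b)/n_0$ gives the prediction error for fresh features on an $n_0$-node network with operators $S_a$. The central quantity of the paper is
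$$R(x)=\max\{v^\top Wv:\ c(v)\le x\}.\tag{2}$$

Following Su and Candès (2016), we measure error in probability. The *minimax error over $\Theta$ is asymptotic to $r$* if
$$\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbb P_\theta\{\ell(\tilde\theta-\theta)>tr\}$$
tends to $0$ for every fixed $t>1$ and to $1$ for every fixed $t<1$.

## 3 Transfer Learning Algorithms

### 3.1 Transfer Learning Setup

There is a target domain $k=0$ and independent sources $k=1,\dots,K$, with a common feature covariance. Domain $k$ has $n_k$ nodes, its own operators and coefficients $\gamma_k$. Let $n=\sum_kn_k$. Stacking the domains gives model (1) with block-diagonal operators, in one of two ways.

- **Dependence shift only.** All $\gamma_k$ are equal to $\theta$. Then $c(v)=\sum_kc_k(v)$, where $c_k$ is the capacity of domain $k$.
- **Dependence shift and posterior drift.** The $\gamma_k$ are separate blocks of columns of $\theta$. Then $c(v)=\sum_kc_k(v^{(k)})$, where $v^{(k)}$ is the $k$th block of $v$. Here $|\theta|_0$ counts the features active in at least one domain.

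### 3.2 An Estimator for General Networks

Fix a tolerance $\zeta\in(0,1/2)$ and let $\lambda_*=(1+\zeta)\lambda$.

**Algorithm 1.** Output $\hat\theta$, where $(\hat\theta,\hat Q)$ minimizes
$$\tfrac12(y-Zb)^\top\Omega_Q^{-1}(y-Zb)+C(Q)+\lambda_*|b|_0$$
over $|b|_0\le s$ and $Q\succeq0$ with $C(Q)\le\lambda_*s$.

Features that are too weak to be found still reach the response through the network, and $\Omega_Q$ models their contribution. Variable selection in the presence of a variance component is familiar in genetics (Segura et al., 2012). Algorithm 1 does not use $\Sigma$, $W$, the contrasts or the set of informative sources. It does require a search over supports.

### 3.3 A Convex Estimator for ER Networks

Consider the one-hop model $y_k=Z_k\gamma_k+\epsilon_k$, with $Z_k=(A_k^*X_k,X_k)$ and $\gamma_k\in\mathbb R^{2d}$. Let $\gamma_{kj}\in\mathbb R^2$ hold the two coefficients of feature $j$, and suppose $\|\gamma_k-\gamma_0\|_1\le h$. Center $y_k$ and the columns of $Z_k$ within each domain. For a set $\mathcal K$ of domains, let $\mathrm{GL}(\mathcal K)$ minimize the weighted multi-task group lasso criterion (compare Lounici et al., 2011)
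$$\frac12\sum_{k\in\mathcal K}|y_k-Z_k\gamma_k|^2+T\sum_{j=1}^d\Big(\sum_{k\in\mathcal K}n_k|\gamma_{kj}|^2\Big)^{1/2},\qquad T=(1+\zeta)\sqrt{2\lambda}.$$

**Algorithm 2.** If $h\ge s\sqrt{2\lambda/n_0}$, output $\mathrm{GL}(\{0\})$. Otherwise, if $n_0\asymp n$, output the target block of $\mathrm{GL}(\{0,\dots,K\})$. If instead $n_0=o(n)$, use two steps, as in Li et al. (2022) and Wang et al. (2025).

1. *Transferring step.* Run GL on the sources with $n_k\asymp n$. Let $\bar\gamma$ be the average of the estimates, with weights proportional to $n_k$.
2. *Debiasing step.* Run $\mathrm{GL}(\{0\})$ with response $y_0-Z_0\bar\gamma$, and add the result to $\bar\gamma$.

## 4 Theoretical Analysis

### 4.1 Technical Conditions

We consider any sequence of models (1) satisfying the following conditions.

- **(C1) Features.** $\Sigma$ has unit diagonal, and its condition number $\chi$ satisfies $\log\chi=o(\lambda)$.
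- **(C2) Dimension.** The number $q$ of operators is fixed, $s\ge1$, and $d/s\to\infty$.
- **(C3) Spread of capacity.** $\displaystyle\sup_{v:\,c(v)\le\kappa}\ \sum_{i\le s}\log\{1+\sigma_i^2(M(v))\}=o(\kappa)$.

Condition (C3) involves no graph model, degree bound or commutativity. By Jensen's inequality, it holds whenever $\|M(v)\|_F^2\le s\,(d/s)^{o(1)}$ on the set $\{c(v)\le\kappa\}$. For ordinary regression it reduces to $s=o(n)$. Some condition of this kind is necessary: for a single operator of rank less than $s$, the error is unbounded even when the support is known, although $R$ is finite.

Our first theorem takes the place of a restricted strong convexity condition. Define
$$\Psi(\theta)=\min_b\{C[\theta-b]+\lambda_*|b|_0\}.$$

**Theorem 1 (Oracle inequality).** *Assume (C1)–(C3). Uniformly over all $\theta$ with $\Psi(\theta)\le\lambda_*s$, sparse or not, Algorithm 1 satisfies w.h.p.*
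$$C[\hat\theta-\theta]+\lambda_*|\hat\theta|_0\le\Psi(\theta)+o(\kappa).$$

### 4.2 Theoretical Properties of Transfer Learning Based on NCR

**Theorem 2 (Capacity formula).** *Assume (C1)–(C3).*

*(a) Uniformly over $|\theta|_0\le s$, Algorithm 1 satisfies $\ell(\hat\theta-\theta)\le R((1+2\zeta)\kappa)$ w.h.p.*

*(b) Even if $\Sigma$ is known,*
$$\inf_{\tilde\theta}\sup_{|\theta|_0\le s}\mathbb P_\theta\{\ell(\tilde\theta-\theta)\ge R((1-2\zeta)\kappa)\}\to1 .$$

*(c) If $R(2\kappa)=O(R(\kappa))$, the minimax error over $\{|\theta|_0\le s\}$ is asymptotic to $R(s\log(d/s))$.*

Under dependence shift alone, write $M^{(k)}(v)$ for the operator of domain $k$. Then (2) reads
$$R(\kappa)=\max\Big\{v^\top Wv:\ \sum_{k=0}^K\log\det\{I+M^{(k)}(v)M^{(k)}(v)^\top\}\le2s\log(d/s)\Big\}.$$
A source is therefore worth exactly its capacity. The domain sizes are arbitrary, and (C3) is needed only for the pooled system, so the target may have no labels at all.

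**Example 1 (The population Gram matrix does not determine the error).** Take $g\le n/2$ disjoint cliques of equal size, $A^*=A/\sqrt{n/g-1}$ and $W=I$. The population Gram matrix of $(A^*X,X)/\sqrt n$ is $I_2\otimes\Sigma$, as it is for an ER graph. The matrix $M(v)$ has two freely varying eigenvalues, with multiplicities $g$ and $n-g$. The loss $\|M(v)\|_F^2/n$ is convex in the capacity allotted to each, and is largest when all of it goes to the first. Thus
$$R(\kappa)=\frac gn\big(e^{2\kappa/g}-1\big).$$
Condition (C3) holds if $s=o(g)$. For $s\ll g\ll\kappa$, no estimator attains the rate $\kappa/n$, however large $n$ is.

**Example 2 (Dependence shift can help).** Capacities are added before the worst direction $v$ is chosen. Use the operators $I,A,A^2$ on disjoint cliques of a fixed size. They are linearly dependent, so no amount of such data identifies $\theta$. Now add a source with a comparable number of nodes and cliques of another fixed size. There are then three distinct eigenvalues, each with multiplicity of order $n$, so $R(\kappa)\asymp\kappa/n$ when $W=I$ and $\kappa=O(n)$. This is a quantitative form of identification through group sizes (Bramoullé et al., 2009).

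We next allow arbitrary drift, and take $\Sigma=I$. For a price $\mu>0$, the function
$$F_\mu(B)=C[\theta_{B^c}]+\mu|B|,\qquad B\subset\{1,\dots,d\},$$
is submodular, so it has a smallest minimizer $B_\mu(\theta)$. We call $B_\mu(\theta)$ the *visible set*, and $r_\mu(\theta)=\ell(\theta_{B_\mu(\theta)^c})$ the *hidden loss*. The visible set is analogous to the maximum decodable subset of interfering users in a communication channel (Motahari and Khandani, 2011).

**Theorem 3 (Optimality at every parameter).** *Assume (C2), (C3) and $\Sigma=I$. The following hold uniformly over $|\theta|_0\le s$.*

*(a) Algorithm 1 satisfies $\ell(\hat\theta-\theta)\le r_{(1+2\zeta)\lambda}(\theta)+o(R(2\kappa))$ w.h.p.*

*(b) Let $\pi$ range over permutations of the features. Even for estimators that know $\theta$ up to $\pi$,*
$$\inf_{\tilde\theta}\max_\pi\mathbb P_{\pi\theta}\{\ell(\tilde\theta-\pi\theta)\ge r_{(1-\zeta)\lambda}(\theta)-\zeta R(\kappa)\}\to1 .$$

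*(c) For every $\mu$, adding a domain, with any network and any coefficients, can only enlarge $B_\mu(\theta)$.*

The prices in (a) and (b) differ by a factor arbitrarily close to one. Taking suprema gives matching minimax bounds over every permutation-invariant subclass of $\{|\theta|_0\le s\}$. This includes classes defined by $\ell_0$, $\ell_1$ or $\ell_2$ contrasts and any set of informative sources, and one estimator serves them all.

For a target loss under drift, $R$ is the function (2) of the target network alone. When $R(2\kappa)=O(R(\kappa))$, the remainders are therefore small relative to the error without transfer. At this accuracy, part (c) rules out negative transfer. Moreover, a source with $\gamma_k=-\gamma_0$ is as useful as one with $\gamma_k=\gamma_0$, because the two give the same $F_\mu$.

## 5 Results Under Random Graph Models

In this section the graphs are directed, have no loops, and are independent of the features and noise. The statements hold conditionally on the graphs, on an event of probability tending to one.

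### 5.1 Results Under the ER Model

Let $A_k$ be an ER graph with edge probability $p_k$, and let $A_k^*=A_k/\sqrt{(n_k-1)p_k}$ be known. The parameter class of Wang et al. is
$$\Theta(s,h)=\{\|\gamma_0\|_0\le s,\ \ \|\gamma_k-\gamma_0\|_1\le h\ \text{ for }1\le k\le K\}.$$
The sources need not be sparse. Put $w=n_0/n$, $\tau=\sqrt{2\lambda/n}$ and $t_*=(1-2w)_+/\sqrt{w(1-w)}$. Define
$$\psi_w(t)=\begin{cases}1+t\sqrt{(1-w)/w},&0\le t\le t_*,\\[2pt] \big\{(1-w)t+\sqrt{1-w(1-w)t^2}\big\}^2,&t_*\le t\le w^{-1/2},\\[2pt] 1/w,&t\ge w^{-1/2},\end{cases}$$
and
$$r=\frac{2s\log(d/s)}n\;\psi_w\Big(\frac h{s\tau}\Big).$$

**Theorem 4 (Exact error under posterior drift).** *Let $K\ge1$ be fixed, $\Sigma=I$ and $d/s\to\infty$. Suppose $n_kp_k\gg\log n_k$, $p_k\to0$ and $\kappa=o(n_k)$ for every $k$. Suppose also that $\log(n/n_0)=o(\lambda)$ and $n_0r/\lambda\to\infty$. Then the minimax error over $\Theta(s,h)$ for the loss $|\hat\gamma_0-\gamma_0|^2$ is asymptotic to $r$. If the ratios $n_k/n$ converge, Algorithm 2 has error at most $\{(1+\zeta)^2+o(1)\}r$ w.h.p.*

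The first branch of $\psi_w$ gives the formula in the abstract. Transfer stops helping at $h=s\sqrt{2\log(d/s)/n_0}$, and the densities $p_k$ play no role. The network conditions are weaker than the conditions $n_kp_k\gg\log n_k\vee s\log^2d$ and $p_k\log d\to0$ of Wang et al. The two additional conditions hold, for example, when $s\to\infty$ and $n_0\asymp n$. They also allow $n_0/n\to0$.

### 5.2 Results Under the SBM

Consider one network with $g$ equal communities and edge probabilities $p_{\rm out}\le p_{\rm in}\le1/2$. Let the degree of a node have mean $\omega$ and variance $\nu\omega$. Put $A^*=A/\sqrt\omega$ and $\rho=(n/g)(p_{\rm in}-p_{\rm out})^2/\omega$.

**Corollary 1.** *Assume (C1), (C2), $\omega\gg\log n$, $g=O(\kappa)$ and $\kappa=o(n)$. For the operators $(A^*,I)$ and $W=I$, the minimax error over $\{|\theta|_0\le s\}$ is asymptotic to $x/n$, where*
$$g\log(1+\rho x/g)+\nu x=2s\log(d/s).$$

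If $p_{\rm in}\to0$, then $\rho\to0$ and $\nu\to1$, and the answer is the ER value $2\kappa/n$. This is consistent with the similar ER and SBM simulations of Wang et al. Dense communities change the constant, with a transition at $g\asymp s\log(d/s)$.

## 6 Concluding Remarks

To first order, a network affects high-dimensional convolutional regression only through its capacity. The same quantity determines the minimax error, the value of a source network, and the features that can be learned under drift.

Several questions remain. First, we assume Gaussian features, known noise covariance and a fixed number of operators. Second, we give a polynomial-time optimal estimator only for ER networks. Third, the drift results assume $\Sigma=I$. On general networks they are accurate only on the scale of the error without transfer, and we have no closed form like that of Theorem 4.

---

# Supplementary Material

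## S.1 Notation and Cited Results

All $o(\cdot)$ and $O(\cdot)$ terms are deterministic and uniform in $\theta$ and in the candidate $b$. We use three published facts.

**(F1)** (Laurent and Massart, 2000, Lemma 1.) If $\xi\sim N(0,I)$ and $B\succeq0$, then each of $\pm(\xi^\top B\xi-\operatorname{tr}B)$ exceeds $2\|B\|_F\sqrt x+2\|B\|x$ with probability at most $e^{-x}$.

**(F2)** (Marcus et al., 2015, Theorem 6.1.) Let $B$ be symmetric with zero diagonal, and let $0<\delta<1$. The indices can be partitioned into $O(\delta^{-4})$ sets $J$, each with $\|B_{JJ}\|\le\delta\|B\|$.

**(F3)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation.) Suppose an $n\times n$ matrix has independent centered entries bounded by one, and the variances in each row and column sum to at most $\omega$, where $\omega\gg\log n$. Then its norm is $O(\sqrt\omega)$ w.h.p.

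## S.2 Auxiliary Lemmas

Lemmas S.1–S.5 assume (C1)–(C3). All lemmas are proved in Section S.4.

**Lemma S.1 (Capacity).**

*(a) $C$ is nondecreasing and concave. For $\Delta\succeq0$, the increment $C(Q+\Delta)-C(Q)$ is nonincreasing in $Q$. In particular, $C$ is subadditive.*

*(b) $\operatorname{tr}(WQ)\le R(C(Q))$, and $R$ is convex with $R(0)=0$.*

*(c) After a linear change of coordinates in $\mathbb R^q$, there is $H\ge\lambda\chi$ with $\log H=o(\lambda)$ such that*
$$C(I/H)=o(\kappa),\qquad \operatorname{tr}Q\le q^2H^{2C(Q)/\kappa}\quad\text{for all }Q\succeq0 .$$

Algorithm 1 and Theorems 1–3 are invariant under such a change, so we use these coordinates to prove them. Set
$$\Gamma=\big\lceil\exp\sqrt{\lambda\log H}\,\big\rceil,\qquad\eta=1/(\Gamma\sqrt s).$$
Then $\log\Gamma=o(\lambda)$, and $\Gamma$ eventually exceeds every fixed power of $H$. A *lattice point* is an array with entries in $\eta\mathbb Z$. A *rounding* moves each entry to one of the two adjacent multiples of $\eta$. By comparing volumes, a ball of radius $D\ge1$ in $\mathbb R^{sq}$ contains at most $(7D\Gamma)^{sq}$ lattice points.

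By subadditivity, changing $Q$ by $O(1/H)$ in norm changes $C(Q)$ by $o(\kappa)$. Also, $C[u]=O(\kappa)$ forces $\|u\|_F\le H^{O(1)}$. Hence
$$C[u]=O(\kappa),\quad\|u-u'\|_F\le H^{O(1)}/\Gamma\quad\Longrightarrow\quad C[u']=C[u]+o(\kappa).\tag{S.1}$$

Define $L_Q(u)=f_Q(\epsilon+Zu)/f_0(\epsilon)$. For $Q\preceq Q'$ we have
$$L_Q(u)\le e^{C(Q')-C(Q)}L_{Q'}(u).\tag{S.2}$$
Take a $1/H$-net of $\{Q\succeq0:C(Q)\le2\kappa\}$ in operator norm, and add $2I/H$ to each element. This gives a set $\mathcal G$ of size $H^{O(1)}$. By (S.2),
$$\sup_{C(Q)\le2\kappa}L_Q(\theta-b)\le e^{o(\kappa)}\Lambda(b),\qquad\text{where }\Lambda(b):=\max_{Q\in\mathcal G}L_Q(\theta-b).\tag{S.3}$$

**Lemma S.2 (Gaussian estimates).**

*(a) For any deterministic family of $e^{o(\kappa)}$ matrices $u$ with $C[u]=O(\kappa)$, w.h.p. all of them satisfy $\log L_{G(u)}(u)=-C[u]+o(\kappa)$.*

*(b) If $u^\top\Sigma u'=0$, $Q\succeq0$ and $0<\alpha\le1$, then*
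$$\mathbb E\{L_Q(u+u')/L_{G(u)}(u)\}^\alpha\le\exp\{-\alpha(1-\alpha)(C[u+u']-C[u])\}.$$

*(c) Call $p\in\mathbb R^d$ with $p^\top\Sigma p=1$ regular if $\sum_a|\Omega_{I/H}^{-1/2}M_aXp|^2\le8qH\kappa$. A fixed such $p$ is regular with probability at least $1-e^{-2\kappa}$. Suppose $p_1,\dots,p_l$ are regular, $l\le s+q$ and $Q\succeq I/H$. Then for all $u$ and all $t_i\in\mathbb R^q$ there are roundings $t_i'$ with*
$$L_Q\Big(u+\sum_ip_it_i^\top\Big)\le e^{o(\kappa)}L_Q\Big(u+\sum_ip_it_i'^\top\Big).$$

For a given $\theta$, let
$$\mathcal B=\{b:\ |b|_0\le s,\ C[\theta-b]\le16\kappa\}.$$
The next lemma splits each candidate into a part with a short description and a part nearly orthogonal to the remaining signal.

**Lemma S.3 (Decomposition).** *There is a deterministic family $\mathcal F$ of $e^{o(\kappa)}$ pairs $(N,\bar u)$ such that each $b\in\mathcal B$ can be assigned a pair with $N=N(b)\subset\operatorname{supp}b$ and*
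$$\|\bar u\|_F\le H^{O(1)},\qquad\|\bar u-(\theta-b_N)\|_F\le\sqrt q/\Gamma,\qquad\|\bar u^\top\Sigma(b-b_N)\|_F\le H^{O(1)}/\Gamma .$$

The following bound drives both the upper and the lower bounds.

**Lemma S.4 (Likelihood moments).** *There is an event $\mathcal E$, holding w.h.p., such that for all $b\in\mathcal B$ and $0<\alpha\le1$,*
$$\mathbb E\{1_{\mathcal E}\Lambda(b)^\alpha\}\le\exp\big\{-\alpha^2C[\theta-b_{N(b)}]-\alpha(1-\alpha)C[\theta-b]+o(\kappa)\big\}.$$

**Lemma S.5 (Hidden features).** *Fix $\delta>0$, let $\mu=(1-\zeta)\lambda$, and write $|v|_W^2=v^\top Wv$. Let $v_1,\dots,v_l\in\mathbb R^q$ with $l\le s$, and put $Q_0=\sum_iv_iv_i^\top$. Suppose that*
$$C(Q_0)-C\Big(\sum_{i\notin B}v_iv_i^\top\Big)\le\mu|B|\quad\text{for all }B\subset\{1,\dots,l\}.\tag{S.4}$$
*Let $J$ be a set of at least $de^{-o(\lambda)}$ features with $\|\Sigma_{JJ}-I\|\le1/\lambda$. There is a prior that places the $v_i$ in distinct rows in $J$, with all other rows zero, under which w.h.p., uniformly over estimators,*
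$$\sum_{j\in J}|\tilde\theta_j-\theta_j|_W^2\ge\min_{|B|\le\delta s}\sum_{i\notin B}|v_i|_W^2-\delta\operatorname{tr}(WQ_0).$$

**Lemma S.6 (Random graphs).** *In the setting of Corollary 1, w.h.p. $A^*=P+E$, where $P$ is constant on blocks and*
$$\|E\|=O(1),\qquad\|E\|_F^2=(\nu+o(1))n,\qquad\operatorname{tr}E=o(n).$$
*On this event, let $M(v)=v_0A^*+v_1I$. Then $\|M(v)\|_F^2=O(n|v|^2)$, and $c(v)=O(\kappa)$ if and only if $n|v|^2=O(\kappa)$. In this range,*
$$2c(v)=g\log(1+\rho nv_0^2/g)+\nu nv_0^2+nv_1^2+o(\kappa).$$
*In particular, (C3) holds. It also holds for any fixed number of such domains with separate coefficients. ER graphs are the case $g=1$.*

**Lemma S.7 (Group lasso).** *In the setting of Theorem 4, let $\theta_j=(\sqrt{n_k}\gamma_{kj})_{k\in\mathcal K}$, and let $\check\theta$ be $\mathrm{GL}(\mathcal K)$ in the same scaling. Define the clipped parameter $\theta_j^\flat=\theta_j\min(1,T/|\theta_j|)$. Suppose $\|\theta^\flat\|_F^2\le\kappa'$, where $\kappa'\ge\lambda$, $\kappa'\ge\kappa e^{-o(\lambda)}$ and $\kappa'=o(\min_{k\in\mathcal K}n_k)$. Then w.h.p.*
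$$\|\theta-\check\theta-\theta^\flat\|_F^2=o(\kappa').$$

## S.3 Proof of Theorems

### S.3.1 Proof of Theorem 1

We round the estimator, localize it, and then apply a weighted union bound in the manner of Barron and Cover (1991). Write $\Psi=\Psi(\theta)$.

**Step 1: Rounding.** Let $b^\circ$ attain $\Psi$. Since $\Psi\le\lambda_*s$, the pair $(b^\circ,G(\theta-b^\circ))$ is feasible in Algorithm 1. By Lemma S.2(a), w.h.p.
$$\log L_{\hat Q}(\theta-\hat\theta)\ge\lambda_*|\hat\theta|_0-\Psi-o(\kappa).$$
Since $d\le e^\kappa$, w.h.p. all coordinate vectors are regular. By (S.3) and Lemma S.2(c), there is then a lattice point $\tilde b$ with $\operatorname{supp}\tilde b\subset\operatorname{supp}\hat\theta$, $\|\tilde b-\hat\theta\|_F\le\sqrt q/\Gamma$, and
$$\log\Lambda(\tilde b)\ge\lambda_*|\hat\theta|_0-\Psi-o(\kappa)\ge-3\kappa.\tag{S.5}$$

**Step 2: Localization.** Lemma S.2(b), with $u=0$ and $\alpha=1/2$, gives
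$$\mathbb E\Lambda(b)^{1/2}\le|\mathcal G|e^{-C[\theta-b]/4}.$$
If $C[\theta-b]\le k\kappa$, then $\|\theta-b\|_F\le qH^{k+1}$ by Lemma S.1(c). The number of such lattice points with $|b|_0\le s$ is at most
$$\binom ds(7qH^{k+1}\Gamma)^{sq}\le e^{\kappa+k\,o(\kappa)}.$$
By Markov's inequality, the probability that some $s$-sparse lattice point outside $\mathcal B$ has $\Lambda(b)\ge e^{-3\kappa}$ is at most
$$\sum_{k\ge17}\exp\{\kappa+k\,o(\kappa)+3\kappa/2-(k-1)\kappa/4\}\to0 .$$
Hence $\tilde b\in\mathcal B$ w.h.p.

**Step 3: The union bound.** For a lattice point $b\in\mathcal B$, let $k(b)=|b|_0-|N(b)|$. To specify $b$, one chooses $N(b)$, then $k(b)$ further indices, then the values. So at most $e^{o(\kappa)}\binom dk$ points have $k(b)=k$. Moreover,
$$\log\binom dk\le k\lambda+k\log(es/k)\le k\lambda+s .$$
Therefore $\sum_be^{-\lambda k(b)}\le e^{o(\kappa)}$.

Take $\alpha=(1+\zeta)^{-1/2}$, so that $\lambda/\alpha=\alpha\lambda_*$. By Lemma S.4 and Markov's inequality, w.h.p. every lattice point in $\mathcal B$ satisfies
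$$\log\Lambda(b)\le-\alpha C[\theta-b_{N(b)}]-(1-\alpha)C[\theta-b]+\alpha\lambda_*k(b)+o(\kappa).\tag{S.6}$$
By the definition of $\Psi$,
$$C[\theta-\tilde b_{N(\tilde b)}]\ge\Psi-\lambda_*|N(\tilde b)|\ge\Psi-\lambda_*|\hat\theta|_0+\lambda_*k(\tilde b).$$
Insert this into (S.6). The terms in $k(\tilde b)$ cancel, and comparison with (S.5) gives
$$(1-\alpha)\big\{C[\theta-\tilde b]+\lambda_*|\hat\theta|_0-\Psi\big\}\le o(\kappa).$$
Finally, $C[\theta-\hat\theta]=C[\theta-\tilde b]+o(\kappa)$ by (S.1). ∎

### S.3.2 Proof of Theorem 2

(a) We have $\Psi(\theta)\le\lambda_*s$, so Theorem 1 gives $C[\hat\theta-\theta]\le(1+2\zeta)\kappa$ w.h.p. Apply Lemma S.1(b).

(b) Apply (F2) to $\Sigma-I$ with $\delta=1/(\lambda\chi)$. The largest part $J$ meets the requirements of Lemma S.5. Let $v$ attain $R((1-\zeta)\kappa)$, and take $v_1=\dots=v_s=v/\sqrt s$. Concavity gives $C((1-k/s)Q_0)\ge(1-k/s)C(Q_0)$, which implies (S.4).

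For $\theta$ supported in $J$, projecting the columns of $\tilde\theta$ $\Sigma$-orthogonally onto $\mathbb R^J$ cannot increase the loss. After this projection,
$$\ell(\tilde\theta-\theta)\ge(1-1/\lambda)\sum_{j\in J}|\tilde\theta_j-\theta_j|_W^2 .$$
Lemma S.5 with $\delta=\zeta/3$ shows that the loss is w.h.p. at least $(1-\zeta)R((1-\zeta)\kappa)$. By convexity, this is at least $R((1-2\zeta)\kappa)$.

(c) Convexity gives $|R((1\pm2\zeta)\kappa)-R(\kappa)|\le2\zeta R(2\kappa)$, and $\zeta$ is arbitrary. ∎

### S.3.3 Proof of Theorem 3

Since $G(\theta_B)=\sum_{j\in B}\theta_j\theta_j^\top$, Lemma S.1(a) shows that $F_\mu$ is submodular.

(a) Let $\mu=(1+2\zeta)\lambda$, $B=B_\mu(\theta)$, $\hat B=\operatorname{supp}\hat\theta$ and $k=|B\setminus\hat B|$. Since $G(\theta-\hat\theta)\succeq G(\theta_{\hat B^c})$, Theorem 1 gives, w.h.p.,
$$F_{\lambda_*}(\hat B)\le C[\theta-\hat\theta]+\lambda_*|\hat B|\le F_{\lambda_*}(\hat B\cup B)+o(\kappa).\tag{S.7}$$
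By submodularity,
$$F_\mu(\hat B\cup B)-F_\mu(\hat B)\le F_\mu(B)-F_\mu(\hat B\cap B)\le0 .$$
Thus $F_{\lambda_*}(\hat B\cup B)\le F_{\lambda_*}(\hat B)-\zeta\lambda k$, and (S.7) forces $k=o(s)$.

Put $Q=G(\theta_{(\hat B\cup B)^c})$ and $\Delta=G(\theta-\hat\theta)-Q\succeq0$. The second inequality in (S.7) now gives $C(Q+\Delta)-C(Q)=o(\kappa)$. Also, $C(Q)\le(1+\zeta+o(1))\kappa$. By concavity, $C(Q+t\Delta)\le2\kappa$ for some deterministic $t\to\infty$. Hence $\operatorname{tr}(W\Delta)\le R(2\kappa)/t$. The claim follows because $\operatorname{tr}(WQ)\le r_\mu(\theta)$.

(b) Let $\mu=(1-\zeta)\lambda$. Keep the rows in $B_\mu$ fixed, reveal them, and subtract their contribution from $y$. The remaining nonzero rows $v_i$ satisfy (S.4), because $B_\mu$ minimizes $F_\mu$. Apply Lemma S.5 with $J=B_\mu^c$ and $\delta=\zeta^2/2$. The resulting prior is supported on permutations of $\theta$.

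Let $|B|\le\delta s$ and $\Delta=\sum_{i\in B}v_iv_i^\top$. Concavity and (S.4) give
$$C(Q_0+t\Delta)\le C(Q_0)+t\{C(Q_0)-C(Q_0-\Delta)\}\le(1-\zeta+t\delta)\kappa .$$
Taking $t=\zeta/\delta$ yields $\operatorname{tr}(W\Delta)\le(\delta/\zeta)R(\kappa)$. Since $\operatorname{tr}(WQ_0)=r_\mu(\theta)\le R(\kappa)$, the loss is w.h.p. at least
$$r_\mu(\theta)-(\delta/\zeta+\delta)R(\kappa)\ge r_\mu(\theta)-\zeta R(\kappa).$$

(c) A new domain adds to $F_\mu$ a nonincreasing function of the set. Let $B'$ minimize the new function, and suppose $B_\mu\not\subset B'$. Then
$$F_\mu(B'\cup B_\mu)-F_\mu(B')\le F_\mu(B_\mu)-F_\mu(B'\cap B_\mu)<0 .$$
So $B'\cup B_\mu$ is strictly better than $B'$ for the new function too, a contradiction. ∎

### S.3.4 Proof of Theorem 4

By passing to subsequences, assume that all ratios $n_k/n$ converge. Put $\tau_0=\sqrt{2\lambda/n_0}$. Let $S$ be a set of $s$ features containing those active in the target.

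**Step 1: The function $\psi_w$.** Let $a(t)$ be the largest $a$ with
$$wa^2+(1-w)(a-t)_+^2\le1 .$$
This function is nondecreasing. It equals $(1-w)t+\sqrt{1-w(1-w)t^2}$ up to $t=w^{-1/2}$, and $w^{-1/2}$ afterwards. On the first range, put $x=t\sqrt{w(1-w)}$. Then
$$a(t)^2=1+x\phi(x)/w,\qquad\phi(x)=(1-2w)x+2\sqrt{w(1-w)(1-x^2)} .$$
The function $\phi$ is concave, with maximum $1$ at $x=1-2w$. So $x\phi(x)\le x$ for $x\ge0$, with tangency at $1-2w$ when this is nonnegative. Also, $x\phi(x)$ is concave for $x\ge(1-2w)_+$. Hence $\psi_w$ is a concave nondecreasing majorant of $a^2$. It equals $a^2$ at $0$ and on $[t_*,\infty)$, and it is linear in between.

**Step 2: Upper bound.** If $h\ge s\tau_0$, then $r=s\tau_0^2$, and Lemma S.7 for the target alone, with $\kappa'=sT^2$, gives the claim. Assume from now on that $h<s\tau_0$.

Let $h_j$ be the $n_k$-weighted average of $|\gamma_{kj}-\gamma_{0j}|$ over the sources used, so that $\sum_jh_j\le h$. Write $\theta_j^\flat=\alpha_j\theta_j$ with $\alpha_j\in[0,1]$. Then
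$$\|\theta^\flat\|_F^2\le sT^2+T\sum_{j\notin S}|\theta_j|\le\kappa_1:=sT^2+TK\sqrt n\,h .$$

*Situation 1: $n_0\asymp n$.* Here $\kappa_1=O(\kappa)$, so the remainder in Lemma S.7 has squared norm $o(\kappa/n_0)=o(r)$ in the target coordinates. Put $a_j=\alpha_j|\gamma_{0j}|/\{(1+\zeta)\tau\}$. The bound $|\theta_j^\flat|\le T$ and Jensen's inequality give
$$wa_j^2+(1-w)(a_j-h_j/\tau)_+^2\le1 .$$
Therefore
$$\sum_{j\in S}a_j^2\le\sum_{j\in S}\psi_w(h_j/\tau)\le s\,\psi_w\big(h/(s\tau)\big).$$
Multiplying by $(1+\zeta)^2\tau^2$ gives the claim.

*Situation 2: $n_0=o(n)$.* Now $r=(1+o(1))(s\tau^2+h\tau_0)$, and $\kappa_1/n=O(r)=o(1)$. The retained sources have total size $n'\sim n$. Put $\tau'=T/\sqrt{n'}$, and let $\gamma'$ be the weighted average of their true coefficients. By Lemma S.7, w.h.p. $\gamma_0-\bar\gamma$ is within $o(\sqrt r)$ of the vector with blocks $u_j=\gamma_{0j}-\gamma_j'+\alpha_j\gamma_j'$.

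We have $|u_j|\le h_j+\tau'$ on $S$, and $|u_j|\le h_j$ off $S$. Consequently
$$\sum_j\min\{|u_j|^2,(1+\zeta)^2\tau_0^2\}\le s\tau'^2+\{(1+\zeta)\tau_0+2\tau'\}h\le\{(1+\zeta)^2+o(1)\}r .$$
Clipping is 1-Lipschitz, so the same bound holds with $\gamma_0-\bar\gamma$ in place of $u$. Condition on the sources, and apply Lemma S.7 to the debiasing step with $\kappa'=3n_0r$. This is allowed because $\kappa'\gg\lambda$, $\kappa'\ge w\kappa$ and $\kappa'=O(\kappa)=o(n_0)$. The claim follows.

**Step 3: Lower bound.** Let $t=h/(s\tau)$ and $t_1=\min\{\max(t,t_*),w^{-1/2}\}$. Let $s_1=\lfloor s\min(1,t/t_1)\rfloor$, with $s_1=s$ if $t_1=0$, and let $s_2=s-s_1$. We use two groups of features, with self-nodal coefficients only.

- Each of $s_1$ features has coefficient $(1-\zeta)\tau a(t_1)$ in the target and $(1-\zeta)\tau\{a(t_1)-t_1\}$ in every source.
- Each of $s_2$ features has coefficient $(1-\zeta)\tau$ in every domain.

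Every placement of these features lies in $\Theta(s,h)$. By Step 1, $|\gamma_0|^2\ge(1-\zeta)^2(r-\tau_0^2)$, and $\tau_0^2=o(r)$.

Each row $v$ satisfies $c(v)\le\frac12\|M(v)\|_F^2=(1-\zeta)^2\lambda$. By subadditivity, a nonempty group $i$ satisfies (S.4) with $s_i$ in place of $s$, since $\log(d/s_i)\ge\lambda$. Condition (C3) holds with $s_i$ by Lemma S.6, since $s_i\log(d/s_i)\le\kappa$.

Place the groups independently in the two halves of the feature set, using the priors of Lemma S.5. Apply that lemma to each half, with the other group revealed. The rows within a group are equal, so the two bounds add up to at least $(1-2\delta)|\gamma_0|^2$. Since $\delta$ and $\zeta$ are arbitrary, the proof is complete. ∎

### S.3.5 Proof of Corollary 1

Let $\phi(x)=g\log(1+\rho x/g)+\nu x$. We have $\nu\ge1/2$ and $\rho+\nu\le1+1/\omega$, so $\phi'$ lies in $[1/2,1+o(1)]$. By Lemma S.6, for $n|v|^2=O(\kappa)$,
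$$2c(v)\ge\phi(n|v|^2)-o(\kappa),$$
with equality up to $o(\kappa)$ when $v_1=0$. Hence $nR(z)=\phi^{-1}(2z)+o(\kappa)$ for $z=O(\kappa)$. Theorem 2(c) applies. ∎

## S.4 Proof of Auxiliary Lemmas

### S.4.1 Proof of Lemma S.1

(a) The map $Q\mapsto\Omega_Q$ is affine and order preserving, and $\log\det$ is concave and increasing. Moreover,
$$C(Q+\Delta)-C(Q)=\frac12\int_0^1\operatorname{tr}\{\Omega_{Q+t\Delta}^{-1}(\Omega_\Delta-I)\}\,dt,$$
which is nonincreasing in $Q$.

(b) Write $Q=\sum_iv_iv_i^\top$ and discard the terms with $v_i^\top Wv_i=0$. What remains is a convex combination of rank-one matrices $vv^\top$ with $v^\top Wv=\operatorname{tr}(WQ)$. By concavity, one of them has capacity at most $C(Q)$. For convexity, note that $R$ is the supremum over $v\ne0$ of $v^\top Wv$ times the inverse of the concave increasing function $t\mapsto C(tvv^\top)$.

(c) The set $V=\{v:c(v)\le\kappa\}$ is compact with nonempty interior. Choose $q$ of its elements with maximal absolute determinant, and use them as the basis $e_1,\dots,e_q$. Then $V\subset[-1,1]^q$. Let
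$$H_0=2\vee\sup_{v\in V}\{1+\sigma_s^2(M(v))\},\qquad H=\lambda\chi H_0 .$$
By (C1) and (C3), $\log H=o(\lambda)$.

We have $x\le H_0\log(1+x)$ for $0\le x\le H_0-1$. Using (C3) for the largest $s$ singular values, and this inequality for the others,
$$c(e_a/\sqrt H)\le o(\kappa)+\kappa H_0/H=o(\kappa).$$
Summing over $a$ gives $C(I/H)=o(\kappa)$.

For $t\ge1$, the function $z\mapsto\log\{1+t^2(e^z-1)\}$ is concave and vanishes at zero. Hence
$$\log(1+t^2x)\ge\frac{\log t^2}{\log H_0}\log(1+x)\qquad\text{for }0\le x\le H_0-1 .$$
If $c(v)=\kappa$, then by (C3) the singular values after the $s$th carry at least $\kappa/2$ of the capacity. Thus $c(tv)\ge\kappa\log(t^2)/(2\log H)$.

Now suppose $\operatorname{tr}Q>q^2$. Then $Q\succeq v'v'^\top$ for some $v'$ with $\|v'\|_\infty^2\ge\operatorname{tr}Q/q^2$. Write $v'=tv$ with $c(v)=\kappa$ and $t>0$. Since $\|v\|_\infty\le1$, we have $t^2\ge\operatorname{tr}Q/q^2$, and the bound on $\operatorname{tr}Q$ follows. ∎

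### S.4.2 Proof of Lemma S.2

(a) Let $1+\phi_i$ be the eigenvalues of $\Omega_{G(u)}$. In its eigenbasis, $\log L_{G(u)}(u)+C[u]$ is a sum of independent terms. The $i$th term is half the difference of the squares of two standard normals with correlation $(1+\phi_i)^{-1/2}$. It is therefore distributed as $\rho_i\xi_i\xi_i'$, with independent standard normals $\xi_i,\xi_i'$ and $\rho_i^2=\phi_i/(1+\phi_i)$.

For $|t|\le1/2$, the log moment generating function of the sum is
$$-\frac12\sum_i\log(1-t^2\rho_i^2)\le t^2\sum_i\rho_i^2\le2t^2C[u].$$
Take $t=\pm\delta/2$ with $\delta\le1$. A deviation larger than $\delta(C[u]+\kappa)$ then has probability at most $2e^{-\delta^2\kappa/2}$. Let $\delta\to0$ slowly and take a union bound.

(b) The case $\alpha=1$ holds because $f_Q$ integrates to one, so let $\alpha<1$. Put $G=G(u)$, $G'=G(u')$ and $\bar\Omega=\alpha\Omega_G+(1-\alpha)\Omega_Q$. The vector $z=Zu'$ is independent of $\epsilon+Zu$. Given $z$, the expectation equals
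$$\int f_Q(x+z)^\alpha f_G(x)^{1-\alpha}dx=\frac{(\det\Omega_Q)^{(1-\alpha)/2}(\det\Omega_G)^{\alpha/2}}{(\det\bar\Omega)^{1/2}}\,e^{-\alpha(1-\alpha)z^\top\bar\Omega^{-1}z/2}.$$
Averaging over $z\sim N(0,\Omega_{G'}-I)$ removes the exponential and replaces $\bar\Omega$ in the denominator by $\alpha\Omega_{G+(1-\alpha)G'}+(1-\alpha)\Omega_Q$. By concavity of $\log\det$, the result is at most
$$\exp\big[-\alpha\{C(G+(1-\alpha)G')-C(G)\}\big].$$
Concavity of $C$ and the identity $G+G'=G(u+u')$ finish the proof.

(c) The quadratic form in $Xp\sim N(0,I)$ has matrix $B=\sum_aM_a^\top\Omega_{I/H}^{-1}M_a$. It satisfies $\|B\|\le qH$ and
$$\operatorname{tr}B=H\operatorname{tr}(I-\Omega_{I/H}^{-1})\le2HC(I/H)\le H\kappa .$$
The probability bound follows from (F1) with $x=2\kappa$.

Round the entries of the $t_i$ independently and without bias. Each has variance at most $\eta^2/4$. The function $\log L_Q$ is quadratic, and $\Omega_Q^{-1}\preceq\Omega_{I/H}^{-1}$. Its expected decrease is therefore at most $l\eta^2qH\kappa=o(\kappa)$. Some rounding does at least this well. ∎

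### S.4.3 Proof of Lemma S.3

We use an encoding argument in the spirit of Kleitman and Winston (1982). By Lemma S.1(c), all $b\in\mathcal B$ satisfy $\|\theta-b\|_F\le D$ for some $D=H^{O(1)}$. Fix $b\in\mathcal B$, with support $B$.

Let $I_0$ index the $s$ largest rows of $\theta$. Then $\|\theta_{I_0^c}\|_F\le\|\theta_{B^c}\|_F\le D$, so $\|b_{I_0^c}\|_F\le2D$. Given disjoint lists $I_0,\dots,I_t$, proceed as follows, breaking ties by index.

- Put $N_t=B\cap(I_0\cup\dots\cup I_t)$.
- Obtain $\bar u_t$ from $\theta-b_{N_t}$ by moving its rows in $N_t$ to the nearest lattice points.
- Let $I_{t+1}$ consist of the $\Gamma^2s$ unlisted indices with the largest rows of $\Sigma\bar u_t$, or all unlisted indices if fewer remain.

The lists are disjoint, so some $t<\Gamma^2$ has $\|b_{I_{t+1}}\|_F\le2D/\Gamma$. For the first such $t$, assign $(N,\bar u)=(N_t,\bar u_t)$ to $b$. The rounding error is at most $\sqrt q/\Gamma$, and $\|\bar u\|_F\le3D+1$.

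We have $\bar u^\top\Sigma(b-b_N)=\sum_{j\in B\setminus N}(\Sigma\bar u)_jb_j^\top$. The indices in $I_{t+1}$ contribute at most $2D\|\Sigma\bar u\|_F/\Gamma$ in norm. Each of the other indices, of which there are at most $s$, has $|(\Sigma\bar u)_j|^2\le\|\Sigma\bar u\|_F^2/(\Gamma^2s)$. By Cauchy–Schwarz, they also contribute at most $2D\|\Sigma\bar u\|_F/\Gamma$. This proves the stated bounds.

It remains to count the pairs. Given $\theta$, the construction can be replayed from three pieces of information: the value of $t$; the positions at which elements of $B$ occur in the concatenation of $I_0,\dots,I_t$; and the rounded rows, in order. The concatenation has length at most $\Gamma^4s$. Hence
$$|\mathcal F|\le\Gamma^2(e\Gamma^4)^s\{7(D+1)\Gamma\}^{sq}=e^{o(\kappa)} .\qquad∎$$

### S.4.4 Proof of Lemma S.4

For each $(N,\bar u)\in\mathcal F$, fix a $\Sigma$-orthonormal basis $p_1,\dots,p_l$ of the column space of $\bar u$, where $l\le q$. Let $\mathcal U$ collect, over all pairs, the matrices $\sum_ip_it_i^\top$ with lattice $t_i$ and capacity at most $17\kappa$. Then
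$$|\mathcal U|\le|\mathcal F|(H^{O(1)}/\eta)^{q^2}=e^{o(\kappa)}.$$
Let $\mathcal E$ be the event that all these basis vectors are regular and that the conclusion of Lemma S.2(a) holds on $\mathcal U$. It holds w.h.p.

Fix $b\in\mathcal B$ with its pair $(N,\bar u)$. Write $\theta-b=u_1+u_2$, where $u_1$ is the $\Sigma$-orthogonal projection onto the column space of $\bar u$. Then $C[u_1]\le16\kappa$. By Lemma S.3,
$$\bar u^\top\Sigma u_1=\bar u^\top\Sigma(\theta-b)=G(\bar u)+O(1/H),\qquad G(\bar u)=G(\theta-b_N)+O(1/H).$$
Expanding $G(u_1-\bar u)\succeq0$ gives $G(u_1)\succeq G(\theta-b_N)-O(1/H)I$. Thus
$$C[u_1]\ge C[\theta-b_N]-o(\kappa).\tag{S.8}$$

Let $u_1'$ range over the at most $2^{q^2}$ roundings of $u_1$ in the basis $(p_i)$. By (S.1), each lies in $\mathcal U$, and each satisfies $u_1'^\top\Sigma u_2=0$. On $\mathcal E$, Lemma S.2(c) gives
$$\Lambda(b)^\alpha\le e^{-\alpha C[u_1]+o(\kappa)}\sum_{Q\in\mathcal G}\sum_{u_1'}\big\{L_Q(u_1'+u_2)/L_{G(u_1')}(u_1')\big\}^\alpha .$$
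By Lemma S.2(b) and (S.1), the right side has expectation at most
$$\exp\{-\alpha C[u_1]-\alpha(1-\alpha)(C[\theta-b]-C[u_1])+o(\kappa)\}.$$
The coefficient of $C[u_1]$ is $-\alpha^2$, so (S.8) completes the proof. ∎

### S.4.5 Proof of Lemma S.5

The prior uses the binning idea of wiretap coding (Wyner, 1975).

**Step 1: The prior.** Let $m_1=\lfloor e^{\zeta\lambda/2}\rfloor$ and $m_2=\lceil e^\mu\rceil$. Eventually $sm_1m_2\le|J|$, so $J$ contains $l$ disjoint blocks, each made of $m_1$ bins of $m_2$ features. Place $v_i$ in block $i$, in bin $U_i$, at position $V_i$ within the bin. All $U_i$ and $V_i$ are independent and uniform. Call the resulting parameter $\theta^{U,V}$.

Let $\mathbb P$ be the joint law of $(U,X,y)$. Put $Q_+=(1+1/\lambda)Q_0$. Let $\mathbb P'$ be the law under which $U$, $X$ and $y$ are independent, $U$ and $X$ keep their distributions, and $y\sim f_{Q_+}$.

**Step 2: The likelihood ratio.** Condition on $(U,V)$ and write $\theta=\theta^{U,V}$. At the observed data,
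$$\frac{d\mathbb P}{d\mathbb P'}=\frac{m_2^{-l}\sum_{V'}L_0(\theta-\theta^{U,V'})}{L_{Q_+}(\theta)} .$$
By (S.4), $C(Q_0)\le\kappa$. Since $G(\theta)\preceq Q_+$, inequality (S.2) and Lemma S.2(a) show that the denominator is w.h.p. at least $e^{-C(Q_0)-o(\kappa)}$.

Each $b=\theta^{U,V'}$ has $G(\theta-b)\preceq4Q_+$, so it belongs to $\mathcal B$. For $N=N(b)$,
$$G(\theta-b_N)\succeq(1-1/\lambda)\sum_{j\notin N}\theta_j\theta_j^\top .$$
So (S.4) gives $C[\theta-b_N]\ge C(Q_0)-\mu|N|-\kappa/\lambda$. A given set $N$ lies in the support of $b$ for at most a fraction $e^{-\mu|N|}$ of the values of $V'$, and only $e^{o(\kappa)}$ sets $N$ occur. Use (S.3), Lemma S.4 with $\alpha=1$, and Markov's inequality. They show that the numerator is w.h.p. at most $e^{-C(Q_0)+o(\kappa)}$.

Thus $d\mathbb P/d\mathbb P'\le e^{o(\kappa)}$ w.h.p. under $\mathbb P$. Consequently, every event $\mathcal A$ determined by $(U,X,y)$ satisfies
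$$\mathbb P(\mathcal A)\le e^{o(\kappa)}\mathbb P'(\mathcal A)+o(1).\tag{S.9}$$

**Step 3: The estimator misses most bins.** Let $\mathcal L$ consist of the $\lceil\lambda s\rceil$ indices in $J$ with the largest $|\tilde\theta_j|_W$. Let $B$ be the set of $i$ for which bin $U_i$ of block $i$ meets $\mathcal L$. Under $\mathbb P'$, given $(X,y)$, the count $|B|$ is a sum of independent indicators with total mean at most $|\mathcal L|/m_1$. By Chernoff's bound,
$$\mathbb P'(|B|>\delta s)\le\Big(\frac{e|\mathcal L|}{m_1\delta s}\Big)^{\delta s}\le e^{-\delta\zeta\kappa/3}.$$
By (S.9), $|B|\le\delta s$ w.h.p. under $\mathbb P$.

Put $\ell_0=\operatorname{tr}(WQ_0)$. We may assume that the loss on $J$ is at most $\ell_0$, since otherwise there is nothing to prove. Then $\sum_{j\in J}|\tilde\theta_j|_W^2\le4\ell_0$, so $|\tilde\theta_j|_W^2\le4\ell_0/(\lambda s)$ on $J\setminus\mathcal L$. The rows holding $v_i$ for $i\notin B$ lie outside $\mathcal L$. By Cauchy–Schwarz, they contribute at least $\sum_{i\notin B}|v_i|_W^2-4\ell_0/\sqrt\lambda$ to the loss. ∎

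### S.4.6 Proof of Lemma S.6

Let $P=(\mathbb EA+p_{\rm in}I)/\sqrt\omega$. The bound on $\|E\|$ follows from (F3), and the estimate of $\|E\|_F^2$ from Chebyshev's inequality. Also, $\operatorname{tr}E=-np_{\rm in}/\sqrt\omega$. Since $\|P\|_F^2=O(n)$, we get $2c(v)\le\|M(v)\|_F^2=O(n|v|^2)$.

Let $\Pi$ project onto the vectors that are constant on communities. Put $M=M(v)$ and
$$Y=M(I-\Pi)=(v_0E+v_1I)(I-\Pi).$$
Then $\|Y\|=O(|v|)$. Because $g=o(n)$, we also have $\|Y\|_F^2=n\{\nu v_0^2+v_1^2+o(|v|^2)\}$. Furthermore,
$$2c(v)=\log\det(I+YY^\top)+\log\det\{I+\Pi M^\top(I+YY^\top)^{-1}M\Pi\}.$$
The first term lies between $\|Y\|_F^2/(1+\|Y\|^2)$ and $\|Y\|_F^2$. So $c(v)=O(\kappa)$ forces $|v|^2=O(\kappa/n)=o(1)$, and the first term then equals $\nu nv_0^2+nv_1^2+o(\kappa)$.

In the second term, $I+YY^\top=I+o(1)$ and $M\Pi=v_0P+o(1)$ in operator norm. This term therefore equals $\sum_{i\le g}\log\{1+v_0^2\sigma_i^2(P)\}+o(g)$. We have $\sigma_i^2(P)=\rho n/g$ for $2\le i\le g$, and any single summand is $O(\log\kappa)$. This proves the expansion.

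Finally, $\|M(v)\|_F^2=O(\kappa)$ on $\{c(v)\le\kappa\}$, for one domain or for a fixed number of them. By Jensen's inequality, the sum in (C3) is at most $s\log(1+O(\lambda))=o(\kappa)$. ∎

### S.4.7 Proof of Lemma S.7

**Step 1: The design.** Let $n_*=\min_{k\in\mathcal K}n_k$. Centering removes the matrix $P$ of Lemma S.6. The centered and rescaled operators therefore satisfy
$$\|M_a\|^2=O(1/n_*),\qquad\operatorname{tr}(M_a^\top M_b)=1\{a=b\}+o(1).$$
By (F1) and polarization, for fixed $u,u'$ of unit Frobenius norm and a constant $c_0>0$,
$$\mathbb P\{|\langle Zu,Zu'\rangle-\mathbb E\langle Zu,Zu'\rangle|>x\}\le4e^{-c_0n_*\min(x^2,x)} .\tag{S.10}$$
Let $l=\lceil K_0\kappa'/\lambda\rceil$ for a large constant $K_0$. The unit matrices with at most $l$ nonzero rows have a $1/4$-net of size $e^{O(\kappa')}$. Since $\kappa'=o(n_*)$, w.h.p. $|Zu|=(1+o(1))\|u\|_F$ for all $u$ with $|u|_0\le l$. Splitting an arbitrary $u$ into blocks of $l$ rows, in decreasing order of norm, gives
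$$|Zu|\ge(1-o(1))\|u\|_F-3l^{-1/2}\sum_j|u_j| .\tag{S.11}$$

**Step 2: The score.** Let $Z^*$ be the adjoint of $Z$. Write
$$\xi:=Z^*(\epsilon+Z\theta^\flat)-\theta^\flat=\xi^{(1)}+\xi^{(2)}+\xi^{(3)},$$
where $\xi^{(1)}=Z^*\epsilon$ and $\xi^{(2)}=(Z^*Z-\mathbb EZ^*Z)\theta^\flat$. The deterministic remainder satisfies $\|\xi^{(3)}\|_F^2=o(\kappa')$.

Put $z=\zeta\sqrt{2\lambda}/4$, so that $T=\sqrt{2\lambda}+4z$. Let $S_1=\{j:|\theta_j|>z\}$. Then $|S_1|\le\kappa'/z^2$.

Given $X$ in the event of Step 1, each $\xi_j^{(1)}$ is centered Gaussian with covariance at most $(1+o(1))I$. Conditionally on such $X$, its second moment is $O(1)$, and
$$\mathbb E(|\xi_j^{(1)}|-\sqrt{2\lambda}-z)_+^2\le e^{-(1+\zeta/4)\lambda}.$$
By (S.10) and $\lambda\le\kappa'=o(n_*)$, we have $\mathbb E|\xi_j^{(2)}|^2=o(1)$ and $\mathbb E(|\xi_j^{(2)}|-z)_+^2\le e^{-2\lambda}$. Since $de^{-(1+\zeta/4)\lambda}=o(\kappa')$, Markov's inequality gives, w.h.p.,
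$$\sum_{j\in S_1}|\xi_j|^2+\sum_{j\notin S_1}(|\xi_j|-T+2z)_+^2=o(\kappa').\tag{S.12}$$

**Step 3: The basic inequality.** Let $b^\circ=\theta-\theta^\flat$ and $u=\check\theta-b^\circ$. Comparing the criterion at $\check\theta$ and at $b^\circ$ yields
$$\tfrac12|Zu|^2\le\sum_j\big\{\langle\theta_j^\flat+\xi_j,u_j\rangle-T|b_j^\circ+u_j|+T|b_j^\circ|\big\}.$$
The vector $\theta_j^\flat$ is a subgradient of $T|\cdot|$ at $b_j^\circ$. So the $j$th term is at most $|\xi_j||u_j|$ on $S_1$. Off $S_1$ we have $b_j^\circ=0$ and $|\theta_j^\flat|\le z$, so the term is at most $\{(|\xi_j|-T+2z)_+-z\}|u_j|$. By (S.12),
$$\tfrac12|Zu|^2+z\sum_{j\notin S_1}|u_j|\le o(\sqrt{\kappa'})\|u\|_F .$$
It follows that $\sum_j|u_j|\le2\sqrt{\kappa'}\|u\|_F/z$. For $K_0$ large enough in terms of $\zeta$, (S.11) then gives $|Zu|\ge\|u\|_F/2$. Hence $\|u\|_F^2=o(\kappa')$. ∎
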